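\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Global Optimum of the Replica Potential\\ and Low-Rank Estimation on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual information and Bayes error of low-rank matrix estimation are given by a replica formula when the observations are homogeneous or have a block structure. For a general graph of observations, the natural candidate is a non-concave maximization over one positive semidefinite matrix per vertex. We prove that this formula holds on every graph of large degree, with error $O(d^{-1/8})$ per vertex at degree $d$ and no assumption of randomness, expansion or girth. We then show that its global optimum can be found to within $\epsilon$ per vertex using $O(\epsilon^{-4})$ evaluations of the state evolution map, whatever the number of vertices or the rank. Both results assume that the total signal-to-noise ratio at each vertex is bounded. The algorithm extends smooth submodular minimization to orders that are not lattices, such as the Loewner order. As a consequence, the information carried by any design of large degree can be approximated in nearly linear time.
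\end{abstract}

\section{Introduction}

Low-rank models underlie matrix completion, principal component analysis, synchronization and community detection. In each case a hidden vector sits at every vertex of a graph, and a noisy product of two such vectors is observed on every edge. Two quantities describe how much can be learned: the \textit{mutual information} between the hidden vectors and the data, and the \textit{minimum mean squared error} (MMSE). Both are averages over a high-dimensional posterior, which in some regimes is conjectured to be hard to sample \cite{LKZ17}.

On the complete graph with uniform noise, these quantities are determined in the limit by the global maximum of an explicit function, the replica potential \cite{DAM17,BDMKZ18,LM19}. Its stationary points are the fixed points of a simple iteration called state evolution. The same holds when the vertices fall into a fixed number of blocks \cite{Ree20,BR22,CMX22}. Many designs are far from this form. A sensor may be compared only with nearby sensors, and the pattern of observed ratings is usually given rather than chosen. It is therefore natural to ask for the mutual information and MMSE of an \emph{arbitrary} given design, and whether they can be computed efficiently.

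There are two obstacles. First, the known proofs show that a bounded number of overlaps concentrate. A graph such as the hypercube has an unbounded number of large eigenvalues, and so an unbounded number of relevant overlaps. Second, even if the formula is correct, it asks for the global maximum of a non-concave function of one matrix per vertex. The usual practice is to run state evolution from an uninformed and an informed start, and keep the better result \cite{LKZ17}. This finds only the least and the greatest fixed points. Already on a disjoint union of two designs, the optimum can be the least fixed point on one part and the greatest on the other.

\subsection{Contribution}

We answer both questions for every design in which the total signal-to-noise ratio at each vertex is bounded and is spread over many weak observations. Theorem \ref{thm:formula} proves the replica formula with a non-asymptotic error bound. Theorem \ref{thm:opt} gives an approximation scheme for the global optimum of the potential, with a number of gradient evaluations that does not depend on the dimension.

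Both results rest on a sign property: second derivatives of the free energy along two positive semidefinite directions are non-negative. For the formula, this lets a single scalar perturbation control all directions at once, so that we can take a union bound over exponentially many overlaps. For the algorithm, it lets us run a chain of coupled copies of state evolution that stays ordered. We identify a quantity that is almost constant along such a chain. Where the chain is flat, this quantity equals the potential. At the end of the chain it is an \emph{increasing} function of the state. Hence the chain started from the top does at least as well as the chain started from the unknown optimum. No meets or joins are needed.

In section \ref{sec:final} we combine these results to approximate the mutual information and the MMSE matrices of the individual vertices. We also show that all regular graphs of large degree carry the same information as the complete graph.

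\subsection{Related work}

The homogeneous formula was proved in \cite{DAM17,BDMKZ18,LM19}, and the bipartite one in \cite{Mio17}. Block designs were treated in \cite{Ree20,BR22,CMX22}. In \cite{GKKZ22} the noise profile may have a dense limit, subject to a positive semidefiniteness condition. For general graphs, information percolation bounds the correlation that can be recovered \cite{AB20,PW20}, and on amenable graphs local algorithms are nearly optimal given side information \cite{EM21}. To our knowledge, there was no formula for general sparse graphs of growing degree.

Several ingredients of our proof are known. The use of convexity in the signal-to-noise ratios, which gives Lemma \ref{lem:lower} and reduces the converse to a concentration statement, follows \cite{RMV19,Ree20,CMX22}. Weak side information is a standard way to shrink posterior covariances; see for example \cite{Eld20}. Covering the set of possible local fields is the method of \cite{CD16,BM17,Eld18} for the naive mean field approximation of a fixed Hamiltonian, and our assumption on the design is the analogue of the one in \cite{BM17}. What we add is a tail bound for the overlaps, over the randomness of the data, whose centering is the same in every direction (Lemma \ref{lem:tail}).

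The sign of the mixed second derivatives was used in \cite{WJ13} to optimize the Bethe free energy of associative binary models globally, by discretization and graph cuts. The same approach handles the mean field objective \cite{Koe19}, and general submodular functions on a box are treated in \cite{Bac19}. We use the same sign condition, and in rank one these methods would also apply to our potential. They need a lattice, however, and two symmetric matrices have a least upper bound in the Loewner order only if they are comparable \cite{Kad51}.

Our chain is the spatially coupled recursion of coding theory. For scalar systems it is known to select the optimum of the potential \cite{YJNP14}, a fact used for rank-one estimation in \cite{BDMKZ18}, and threshold saturation for coordinatewise ordered vector systems was shown in \cite{YJNP12}. Our almost constant quantity is a discrete relative of the spatial integration identity of \cite{KRU15} and of the shift argument of \cite{YJNP12,YJNP14}. We use it to obtain an optimization algorithm for any cone, with a running time that involves neither the dimension nor a smoothness constant.

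\section{Preliminaries \& Notation}

Let $X_1,\dots,X_n$ be independent random vectors in the unit ball of $\R^r$, with known priors that may differ. Each edge $(i,j)\in\ce$ of a graph on $\{1,\dots,n\}$ carries a known $r\times r$ matrix $B_{ij}$. We put $B_{ji}=B_{ij}^T$, and $B_{ij}=0$ if $i=j$ or $(i,j)$ is not an edge. For parameters $t,h\in[0,1]$ we observe
\begin{equation}\label{eq:model}
Y_{ij}=\sqrt t\, X_i^TB_{ij}X_j+Z_{ij}\quad(i<j),\qquad U_i=\sqrt h\,X_i+Z_i,
\end{equation}
where all the noise variables are independent standard Gaussians. The basic case is $t=1$, $h=0$, with each $B_{ij}$ a multiple of the identity. Let $s_{ij}=\|B_{ij}\|_F^2$. Our only assumption on the design is that
\begin{equation}\label{eq:design}
\max_i\sum_j s_{ij}\le\lambda,\qquad \sum_{i,j}s_{ij}^2\le\delta n,\qquad\text{where }\lambda\ge1,\ 0<\delta\le1.
\end{equation}
For example, if all degrees are at most $d\ge\lambda^2$ and $s_{ij}\le\lambda/d$, we may take $\delta=\lambda^2/d$. Symbols $c_0,c_1,\dots$ denote absolute constants.

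We work with $n$-tuples $Q=(Q_1,\dots,Q_n)$ of symmetric $r\times r$ matrices, with inner product $\ip QR=\sum_i\tr(Q_iR_i)$ and norm $\|\cdot\|$. We write $Q\preceq Q'$ if every $Q_i'-Q_i$ is positive semidefinite. Let $\one=(\Id,\dots,\Id)$ and $\Sigma_i=\E X_iX_i^T$. Define
\begin{equation}\label{eq:S}
(SQ)_i=\sum_jB_{ij}Q_jB_{ij}^T,\qquad H_0(Q)=\tfrac12\ip Q{SQ}=\sum_{i<j}\tr(Q_iB_{ij}Q_jB_{ij}^T).
\end{equation}
The map $S$ is self-adjoint and preserves order. If $0\preceq Q\preceq\one$ then $0\preceq SQ\preceq\lambda\one$.

\subsection{Free energy \& replica potential}

We use the following known derivatives. For a bounded input, their expressions extend continuously to the boundary of the positive semidefinite cone, where derivatives are one-sided.

\begin{lemma}[\cite{PP09,RPD18}]\label{lem:gauss}
Let $\xi$ be a bounded random vector, $\Gamma\succeq0$ and $y=\Gamma^{1/2}\xi+Z$ with $Z$ standard Gaussian. Let $m$ and $C$ be the mean and covariance of $\xi$ given $y$. Let $f(\Gamma)=\tr(\Gamma\,\E\xi\xi^T)-2I(\xi;y)$, which is twice the Kullback--Leibler divergence of the law of $y$ from that of $Z$. Then $f$ is twice continuously differentiable, with
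$$\nabla f(\Gamma)=\E\,mm^T,\qquad \nabla^2f(\Gamma)[\Delta,\Delta']=\E\tr(\Delta C\Delta'C).$$
\end{lemma}

The last expression is non-negative if $\Delta=\Delta'$, and also if $\Delta,\Delta'\succeq0$. So $f$ is convex and $\nabla f$ preserves order.

For $t\ge0$ and a tuple $R\succeq0$, replace $U_i$ in \eqref{eq:model} by $R_i^{1/2}X_i+Z_i$ and call the resulting data $\cD$. The \textit{free energy} $F(t,R)$ is the function $f$ for $\xi=((X_i^TB_{ij}X_j)_{i<j},X_1,\dots,X_n)$ and $\Gamma=\mathrm{diag}(t\,\Id,R_1,\dots,R_n)$. Thus $F$ is jointly convex, $\nabla_RF$ is order preserving in $R$, and with $m_i=\E[X_i\mid\cD]$,
\begin{equation}\label{eq:first}
\nabla_{R_i}F=\E\,m_im_i^T,\qquad \partial_tF=\sum_{i<j}\E\big(\E[X_i^TB_{ij}X_j\mid\cD]^2\big).
\end{equation}
The MMSE matrix of $X_i$ is $\Sigma_i-\nabla_{R_i}F$, so $0\preceq\nabla_RF\preceq\Sigma$.

At $t=0$ the vertices decouple. We write $\Psi(R)=F(0,R)=\sum_i\psi_i(R_i)$, where $\psi_i$ is the function $f$ for the single vector $X_i$. Define
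\begin{equation}\label{eq:G}
H(Q)=tH_0(Q)+h\ip\one Q,\qquad \Psi^*(Q)=\sup_{R\succeq0}\big\{\ip QR-\Psi(R)\big\},\qquad G=H-\Psi^*.
\end{equation}
We call $G$ the \textit{replica potential} and write $V$ for its supremum over $0\preceq Q\preceq\Sigma$. \textit{State evolution} is the map $Q\mapsto\nabla\Psi(\nabla H(Q))$. The mutual information in \eqref{eq:model} is
\begin{equation}\label{eq:MI}
I(X;Y,U)=\tfrac12\big(H(\Sigma)-F(t,h\one)\big),
\end{equation}
and the replica formula is the assertion that $F(t,h\one)$ is close to $V$.

\subsection{Submodularity without a lattice}\label{sec:mono}

Our algorithm applies in the following generality. Let $K$ be a closed convex pointed cone with non-empty interior in a Euclidean space, and let $K^*$ be its dual cone. Variables named $Q$ or $u$ are ordered by $K$, and variables named $R$ or $v$ by $K^*$. We write $\preceq$ for both orders. Fix $\bar Q\in K$, so that the order interval $[0,\bar Q]$ is compact. A \textit{monotone potential} is a function $G=H-\Psi^*$ on $[0,\bar Q]$, with $\Psi^*$ as in \eqref{eq:G}, where
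\begin{itemize}
\item $H$ is continuously differentiable and $\nabla H:[0,\bar Q]\to K^*$ preserves order;
\item $\Psi$ is convex and continuously differentiable on $K^*$, and $\nabla\Psi:K^*\to[0,\bar Q]$ preserves order.
\end{itemize}
Put $V=\sup G$, $\bar R=\nabla H(\bar Q)$ and $D=\ip{\bar Q}{\bar R}$. The replica potential is monotone, with $K=K^*$ the product of $n$ positive semidefinite cones, $\bar Q=\Sigma$ and $D\le2\lambda n$.

The definition also covers smooth submodular minimization on a box. Suppose $g$ on $[0,1]^n$ has $\partial_i\partial_jg\le0$ for $i\ne j$ and $\partial_i^2g\le\beta$, with $\beta>0$. Let $p(Q)=\frac\beta2\|Q\|^2+\ip{(\nabla g(0))_+}Q$. Then $-g$ is a monotone potential for the positive orthant, with $H=p-g$ and $\Psi(R)=\max_{Q\in[0,1]^n}\{\ip QR-p(Q)\}$.

Two facts will be used repeatedly. Integrating the gradient along a segment gives
\begin{equation}\label{eq:sandwich}
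\ip{\nabla H(Q)}{Q'-Q}\le H(Q')-H(Q)\le\ip{\nabla H(Q')}{Q'-Q}\qquad\text{if }Q\preceq Q',
\end{equation}
and likewise for $\Psi$. In particular $H$ is increasing. Also, since $\Psi$ is convex,
\begin{equation}\label{eq:Gval}
\Psi^*(Q)=\ip QR-\Psi(R)\qquad\text{if }Q=\nabla\Psi(R).
\end{equation}

\begin{lemma}\label{lem:fixed}
A monotone potential attains its maximum at a fixed point of state evolution.
\end{lemma}
\begin{proof}
$G$ is upper semicontinuous and is finite at $\nabla\Psi(0)$, so its maximizers form a non-empty compact set. Fix $e$ in the interior of $K^*$, and choose a maximizer $Q$ with $\ip eQ$ largest. Let $R=\nabla H(Q)$ and $Q'=\nabla\Psi(R)$. As $\theta\downarrow0$, convexity of $\Psi^*$ gives
$$0\ge G(Q+\theta(Q'-Q))-G(Q)\ge\theta\ip R{Q'-Q}-\theta\big(\Psi^*(Q')-\Psi^*(Q)\big)+o(\theta).$$
Applying \eqref{eq:Gval} to $Q'$, we obtain $\Psi^*(Q)\le\ip QR-\Psi(R)$. So $R$ attains the supremum that defines $\Psi^*(Q)$. Differentiating at $R$ in any direction $\Delta\in K^*$ gives $\ip{Q-Q'}\Delta\le0$, hence $Q\preceq Q'$. Now \eqref{eq:sandwich} yields $H(Q')-H(Q)\ge\ip R{Q'-Q}=\Psi^*(Q')-\Psi^*(Q)$. Thus $Q'$ is also a maximizer, and the choice of $Q$ forces $Q'=Q$.
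\end{proof}

\section{Bounds on the free energy}

\subsection{Lower bound}

Tangent planes at $t=0$ give a lower bound on any graph, with no error term.

\begin{lemma}\label{lem:lower}
Let $\hat Q=\nabla\Psi(\hat R)$ for some $\hat R\succeq0$. Then for all $t\ge0$ and $R\succeq0$,
$$F(t,R)\ge tH_0(\hat Q)+\ip{\hat Q}R-\Psi^*(\hat Q).$$
In particular $F(t,h\one)\ge V$.
\end{lemma}
\begin{proof}
At $(0,\hat R)$ the posterior is a product measure and the means $m_i$ are independent. By \eqref{eq:first}, $\partial_tF(0,\hat R)=\sum_{i<j}\E(m_i^TB_{ij}m_j)^2=H_0(\hat Q)$. Joint convexity gives $F(t,R)\ge\Psi(\hat R)+tH_0(\hat Q)+\ip{\hat Q}{R-\hat R}$, which is the first claim by \eqref{eq:Gval}. For the second, take $\hat Q$ from Lemma \ref{lem:fixed}.
\end{proof}

\subsection{Fluctuations of the overlaps}\label{sec:fluct}

For the converse we need a point near $(t,h\one)$ where $\partial_tF$ is not much larger than $H_0(\nabla_RF)$. Absorbing $\sqrt t$ into the $B_{ij}$ preserves \eqref{eq:design}, so we assume $t=1$ for the rest of this section.

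We use three standard inequalities \cite{BLM13}. If $g$ is a $b$-Lipschitz function of a standard Gaussian vector, then $\E e^{\theta(g-\E g)}\le e^{\theta^2b^2/2}$ for all real $\theta$. If $g$ is a function of $n$ independent variables, each of which can change it by at most $b$, then $\E e^{\theta(g-\E g)}\le e^{\theta^2nb^2/8}$. Finally, if the points of a finite set $\mathcal N$ are at pairwise distance at least $\rho$ and $\zeta$ is a standard Gaussian vector, then $\rho\sqrt{\log|\mathcal N|}\le c_1\E\max_{v\in\mathcal N}\ip\zeta v$ (Sudakov's inequality).

Fix $a\ge0$ and $\gamma>0$ with $a+\gamma\le3$. Let $\cD$ be the data at $(1,a\one)$, with posterior means $m_i$, and put
$$A_i=m_im_i^T,\qquad Q=\E A=\nabla_RF(1,a\one),\qquad Q^+=\nabla_RF(1,(a+\gamma)\one).$$

\begin{lemma}[Upper tail in every direction]\label{lem:tail}
For every deterministic tuple $v$ with $0\preceq v\preceq\one$ and every $\theta\ge0$,
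$$\E\exp\big(\theta\ip v{A-Q^+}\big)\le\exp\big(160\lambda^2n\theta^2/\gamma^2\big).$$
\end{lemma}
\begin{proof}
Make further observations $U_i'=(\gamma v_i)^{1/2}X_i+Z_i'$ with fresh noise. Let $\mathcal L$ and $\mathcal L'$ be the likelihood ratios of $\cD$ and of $(\cD,U')$ with respect to pure noise. Then $\mathcal L'/\mathcal L$ is the likelihood ratio of $U'$ given $\cD$. So $2\E[\log(\mathcal L'/\mathcal L)\mid\cD]$ is the function $f$ of Lemma \ref{lem:gauss} for the posterior law of $X$, evaluated at $\Gamma=\mathrm{diag}(\gamma v_i)$. This function lies above its tangent at $0$, hence
$$2\E[\log\mathcal L'-\log\mathcal L\mid\cD]\ge\gamma\ip vA.$$
The signal-to-noise matrices of independent Gaussian observations of $X_i$ add. Using convexity, and then that $\nabla_RF$ preserves order,
$$2\E[\log\mathcal L'-\log\mathcal L]=F(1,a\one+\gamma v)-F(1,a\one)\le\gamma\ip v{\nabla_RF(1,a\one+\gamma v)}\le\gamma\ip v{Q^+}.$$
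Writing $\ell=\log\mathcal L-\E\log\mathcal L$ and $\ell'=\log\mathcal L'-\E\log\mathcal L'$, we obtain
\begin{equation}\label{eq:pathwise}
\gamma\ip v{A-Q^+}\le2\E[\ell'-\ell\mid\cD].
\end{equation}

Each of the two data sets has the form $y=\phi(X)+Z$. Its log-likelihood ratio is $\log\int\exp(\ip y{\phi(x)}-\frac12\|\phi(x)\|^2)\,dP(x)$, where $P$ is the prior. Moving $y$ by $\Delta$ changes this by at most $\sup_x|\ip\Delta{\phi(x)}|$. So it is Lipschitz in $Z$, with squared constant $\sup_x\|\phi(x)\|^2\le(\lambda/2+3)n$. Changing one $X_i$ changes it by at most $2\sum_js_{ij}+2(a+\gamma)\le2\lambda+6$. Apply the Gaussian inequality given $X$, and then the bounded differences inequality to the conditional mean. For all real $\theta$ this gives
$$\E e^{\theta\ell},\ \E e^{\theta\ell'}\le\exp\Big(\theta^2n\Big[\frac{\lambda/2+3}2+\frac{(2\lambda+6)^2}8\Big]\Big)\le e^{10\lambda^2n\theta^2}.$$
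By \eqref{eq:pathwise}, Jensen's inequality and Cauchy--Schwarz, the expectation in the statement is at most $(\E e^{4\theta\ell'/\gamma}\,\E e^{-4\theta\ell/\gamma})^{1/2}$, which gives the bound.
\end{proof}

The centering $Q^+$ does not depend on $v$. This allows us to take $v$ proportional to $SA$, although $SA$ is random.

\begin{lemma}[Decoupling]\label{lem:decouple}
$\E\ip A{SA}\le\ip{SQ}{Q^+}+c_2\lambda n\,\delta^{1/4}\gamma^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\mathcal V=\{SM: M\succeq0,\ \tr M_i\le1\ \forall i\}$. It contains $SA$, and $0\preceq v\preceq\lambda\one$ for all $v\in\mathcal V$. The squared Hilbert--Schmidt norm of $S$ is at most $\sum_{i,j}\|B_{ij}\otimes B_{ij}\|_F^2=\sum_{i,j}s_{ij}^2\le\delta n$. Each $M$ above has $\|M\|\le\sqrt n$. So for a standard Gaussian $\zeta$ in the space of tuples,
$$\E\sup_{v\in\mathcal V}\ip\zeta v\le\sqrt n\,\E\|S\zeta\|\le n\sqrt\delta.$$
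Let $\mathcal N$ be a maximal $\rho$-separated subset of $\mathcal V$. By Sudakov's inequality, $\sqrt{\log|\mathcal N|}\le c_1n\sqrt\delta/\rho$. Applying Lemma \ref{lem:tail} to $v/\lambda$ for each $v\in\mathcal N$,
$$\E\max_{v\in\mathcal N}\ip v{A-Q^+}\le\lambda\inf_{\theta>0}\Big\{\frac{\log|\mathcal N|}\theta+\frac{160\lambda^2n\theta}{\gamma^2}\Big\}\le\frac{26c_1\lambda^2n^{3/2}\sqrt\delta}{\gamma\rho}.$$
Now $SA$ is within distance $\rho$ of a point of $\mathcal N$, and $\|A-Q^+\|\le2\sqrt n$. Hence $\E\ip{SA}{A-Q^+}$ is at most the last bound plus $2\rho\sqrt n$. Choose $\rho=\lambda\sqrt n\,\delta^{1/4}\gamma^{-1/2}$ and use $\E\,SA=SQ$.
\end{proof}

\subsection{Upper bound}

\begin{theorem}[Replica formula on any graph]\label{thm:formula}
For every design satisfying \eqref{eq:design} and all $t,h\in[0,1]$,
$$V\le F(t,h\one)\le V+c_0\lambda\delta^{1/8}n.$$
\end{theorem}
\begin{proof}
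The left inequality is Lemma \ref{lem:lower}. For the right one, assume $t=1$ and set $\eta=\delta^{1/8}$, $\gamma=\eta^2$. Let $\tau(a)=\ip\one{\nabla_RF(1,a\one)}$, which is non-decreasing with values in $[0,n]$. By Lemma \ref{lem:gauss}, $\tau'(a)=\sum_{i,j}\E\|C_{ij}\|_F^2$, where $C_{ij}$ is the posterior covariance of $X_i$ and $X_j$. Both $\tau'(a)$ and $(\tau(a+\gamma)-\tau(a))/\gamma$ are non-negative, and each has integral at most $n$ over $[h,h+\eta]$. So some $a$ in this interval satisfies
\begin{equation}\label{eq:good}
\tau'(a)\le2n/\eta,\qquad \tau(a+\gamma)-\tau(a)\le2n\gamma/\eta=2\eta n.
\end{equation}
We adopt the notation of section \ref{sec:fluct} for this $a$ and $\gamma$.

Let $b_{ij}=\E[X_i^TB_{ij}X_j\mid\cD]=m_i^TB_{ij}m_j+\tr(B_{ij}^TC_{ij})$. Both $|b_{ij}|$ and $|m_i^TB_{ij}m_j|$ are at most $\sqrt{s_{ij}}$, so $b_{ij}^2\le(m_i^TB_{ij}m_j)^2+2s_{ij}\|C_{ij}\|_F$. Sum over $i<j$, and use \eqref{eq:first}, Cauchy--Schwarz and \eqref{eq:good}:
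$$\partial_tF(1,a\one)\le\tfrac12\E\ip A{SA}+\sqrt{\delta n\,\tau'(a)}\le\tfrac12\E\ip A{SA}+2\eta n.$$
In Lemma \ref{lem:decouple} we have $\delta^{1/4}\gamma^{-1/2}=\eta$. Also $\ip{SQ}{Q^+-Q}\le\lambda\ip\one{Q^+-Q}\le2\lambda\eta n$, by $Q\preceq Q^+$ and \eqref{eq:good}. Therefore
\begin{equation}\label{eq:HJ}
\partial_tF(1,a\one)\le H_0(Q)+c_3\lambda\eta n.
\end{equation}

The tangent plane of $F$ at $(1,a\one)$ lies below $F$, so for every $R\succeq0$,
$$\Psi(R)=F(0,R)\ge F(1,a\one)-\partial_tF(1,a\one)+\ip Q{R-a\one}.$$
Optimizing over $R$ gives $F(1,a\one)\le\partial_tF(1,a\one)+a\ip\one Q-\Psi^*(Q)$. Using \eqref{eq:HJ} and $h\le a\le h+\eta$,
$$F(1,h\one)\le F(1,a\one)\le G(Q)+\eta n+c_3\lambda\eta n.$$
Since $0\preceq Q\preceq\Sigma$, we have $G(Q)\le V$.
\end{proof}

\section{Coupled state evolution \& the global optimum}

In this section $G$ is any monotone potential, as in section \ref{sec:mono}. Fix an integer $w\ge1$.

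\subsection{An almost constant quantity}

A \textit{profile} is a non-decreasing sequence $(R_x)_{x\in\mathbb Z}$ in $[0,\bar R]$ with $R_x=0$ for $x\le0$. Here the subscript $x$ is a position in a chain, and each $R_x$ is a whole point of $K^*$. A profile determines four more non-decreasing sequences:
\begin{equation}\label{eq:chain}
v_x=\frac1w\sum_{j=0}^{w-1}R_{x-j},\qquad Q_x=\nabla\Psi(v_x),\qquad u_x=\frac1w\sum_{j=0}^{w-1}Q_{x+j},\qquad R_x'=\nabla H(u_x).
\end{equation}
We call the profile a \textit{supersolution} if $R_x'\preceq R_x$ for all $x\ge1$. For $x\ge0$ define
\begin{equation}\label{eq:Lambda}
\Lambda_x=H(u_{x+1})+\Psi(v_x)-\frac1w\sum_{y=x-w+1}^x\ip{R_y}{Q_{y+w}}.
\end{equation}
At $x=0$ the sum vanishes, so $\Lambda_0=H(u_1)+\Psi(0)$. This is an increasing function of the profile.

\begin{lemma}\label{lem:const}
For any supersolution and any $x\ge0$,
$$\Lambda_0-\frac Dw-\frac1w\sum_{y=1}^x\ip{R_y-R_y'}{\bar Q}\ \le\ \Lambda_x\ \le\ \Lambda_0+\frac Dw.$$
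\end{lemma}
\begin{proof}
For $y\ge1$ let $\Delta u=u_{y+1}-u_y=(Q_{y+w}-Q_y)/w$ and $\Delta v=v_y-v_{y-1}=(R_y-R_{y-w})/w$. Then $0\preceq\Delta u\preceq\bar Q/w$, $0\preceq\Delta v\preceq\bar R/w$, and
$$\ip{R_y}{\Delta u}+\ip{Q_y}{\Delta v}=\frac1w\big(\ip{R_y}{Q_{y+w}}-\ip{R_{y-w}}{Q_y}\big).$$
The right side is the change in the last term of \eqref{eq:Lambda} from $y-1$ to $y$. Hence $\Lambda_y-\Lambda_{y-1}=\alpha_y+\beta_y$, where
$$\alpha_y=H(u_{y+1})-H(u_y)-\ip{R_y}{\Delta u},\qquad \beta_y=\Psi(v_y)-\Psi(v_{y-1})-\ip{Q_y}{\Delta v}.$$
By \eqref{eq:sandwich}, $\ip{R_y'-R_y}{\Delta u}\le\alpha_y\le\ip{R_{y+1}'-R_y}{\Delta u}$ and $\ip{Q_{y-1}-Q_y}{\Delta v}\le\beta_y\le0$. Since the profile is a supersolution, it follows that
$$-\frac1w\ip{R_y-R_y'}{\bar Q}\le\alpha_y\le\frac1w\ip{R_{y+1}-R_y}{\bar Q},\qquad -\frac1w\ip{Q_y-Q_{y-1}}{\bar R}\le\beta_y\le0.$$
Sum over $y=1,\dots,x$. Each of the two telescoping sums is at most $\ip{\bar Q}{\bar R}=D$.
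\end{proof}

The next lemma shows that $\Lambda_x$ is nearly achieved by the potential somewhere along the chain.

\begin{lemma}\label{lem:flat}
For any profile, some $x\in\{w,2w,\dots,w^2\}$ satisfies $\Lambda_x\le G(Q_x)+D/w$.
\end{lemma}
\begin{proof}
In \eqref{eq:Lambda} we have $Q_{y+w}\succeq Q_x$ and $u_{x+1}\preceq Q_{x+w}$. With \eqref{eq:Gval}, this gives
$$\Lambda_x\le H(Q_{x+w})+\Psi(v_x)-\ip{v_x}{Q_x}=G(Q_x)+H(Q_{x+w})-H(Q_x).$$
Over the $w$ given values of $x$, the differences $H(Q_{x+w})-H(Q_x)$ sum to at most $H(\bar Q)-H(0)\le D$.
\end{proof}

\subsection{The algorithm}

Let $L=w^2$. Call $R^\circ\in[0,\bar R]$ a \textit{ceiling} if $\nabla H(\nabla\Psi(R^\circ))\preceq R^\circ$. The \textit{run from} $R^\circ$ starts with $R_x^0=0$ for $x\le0$ and $R_x^0=R^\circ$ for $x\ge1$. Sweep $k$ produces $R^{k+1}$ from $R^k$ by replacing $R_x$ with $R_x'$ for $1\le x\le L$, leaving all other positions unchanged. The point $\bar R$ is a ceiling, and Algorithm \ref{alg} is the run from $\bar R$.

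\begin{algorithm}
\caption{Global optimization of a monotone potential}
\label{alg}
\begin{algorithmic}
\STATE $L=w^2$; \ $R_x=0$ for $x\le0$; \ $R_x=\bar R$ for $x\ge1$
\FOR{$k=0,\dots,w^2-1$}
  \STATE $v_x=\frac1w\sum_{j=0}^{w-1}R_{x-j}$ and $Q_x=\nabla\Psi(v_x)$ for $1\le x<L+w$
  \STATE $u_x=\frac1w\sum_{j=0}^{w-1}Q_{x+j}$ and $R_x=\nabla H(u_x)$ for $1\le x\le L$
  \STATE record $Q_x$ and $G(Q_x)=H(Q_x)+\Psi(v_x)-\ip{Q_x}{v_x}$ for $x=w,2w,\dots,L$
\ENDFOR
\STATE \textbf{return} $W=H(u_1)+\Psi(0)$, and the recorded point $\hat Q$ with the largest value of $G$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:run}
In the run from any ceiling, each $R^k$ is a supersolution and $R^{k+1}_x\preceq R^k_x$ for all $x$. Raising the ceiling can only raise each $R_x^k$.
\end{lemma}
\begin{proof}
All four maps in \eqref{eq:chain} preserve order, which gives the last claim. If $R^k$ is a profile bounded by $R^\circ$, then $R'_x$ is non-decreasing in $x$ and $0\preceq R_x'\preceq\nabla H(\nabla\Psi(R^\circ))\preceq R^\circ$. So $R^{k+1}$ is again a profile bounded by $R^\circ$. In particular $R^1\preceq R^0$ at every position, and by induction $R^{k+1}\preceq R^k$. This is the supersolution property for $1\le x\le L$. For $x>L$ the property is the bound $R_x'\preceq R^\circ$.
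\end{proof}

\begin{theorem}[Global optimum]\label{thm:opt}
For any monotone potential, Algorithm \ref{alg} makes at most $3w^4$ gradient evaluations and $O(w^3)$ evaluations of $H$ and $\Psi$. Its outputs satisfy
$$V-\frac Dw\ \le\ W\ \le\ G(\hat Q)+\frac{3D}w\ \le\ V+\frac{3D}w.$$
In particular, $O(\epsilon^{-4})$ evaluations suffice to find $\hat Q$ with $G(\hat Q)\ge V-\epsilon D$.
\end{theorem}
\begin{proof}
There are $w^2$ sweeps, each with fewer than $2L+w\le3w^2$ gradient evaluations. Write $\Lambda_x^k$ for \eqref{eq:Lambda} evaluated on the profile $R^k$ of the algorithm, so that $W=\Lambda_0^{w^2-1}$.

By Lemma \ref{lem:fixed} there is a pair $Q^\star=\nabla\Psi(R^\star)$, $R^\star=\nabla H(Q^\star)$ with $G(Q^\star)=V$. Then $R^\star\preceq\bar R$ is a ceiling. Write $\tilde\Lambda^k_x$ for \eqref{eq:Lambda} in the run from $R^\star$. At $x=L+w$, this expression involves only positions of the profile beyond $L$, so
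$$\tilde\Lambda^k_{L+w}=H(Q^\star)+\Psi(R^\star)-\ip{R^\star}{Q^\star}=V.$$
By Lemma \ref{lem:const}, $\tilde\Lambda_0^k\ge V-D/w$. Since $\Lambda_0$ is increasing in the profile, Lemma \ref{lem:run} gives $\Lambda_0^k\ge\tilde\Lambda_0^k$ for every $k$. This proves the first inequality.

For the second, the total movement of the algorithm's profile telescopes:
$$\sum_{k=0}^{w^2-1}\sum_{y=1}^L\ip{R_y^k-R_y^{k+1}}{\bar Q}\le LD=w^2D.$$
So the inner sum is at most $D$ for some $k\le w^2-1$. For this $k$, Lemma \ref{lem:const} gives $\Lambda_0^k\le\Lambda_x^k+2D/w$ for all $0\le x\le L$. By Lemma \ref{lem:flat}, $\Lambda_0^k\le G(\hat Q)+3D/w$. The profiles decrease from sweep to sweep, so $W\le\Lambda_0^k$. Finally $G(\hat Q)\le V$ by definition.
\end{proof}

\subsection{Inexact gradients}

In our application $\nabla\Psi$ is a Gaussian integral and must be approximated. Monotonicity prevents the errors from accumulating.

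\begin{lemma}\label{lem:inexact}
Let $E\in K$ satisfy $\nabla\Psi+E\preceq\bar Q$ everywhere. Suppose each evaluation of $\nabla\Psi(v)$ in Algorithm \ref{alg} returns an arbitrary point between $\nabla\Psi(v)$ and $\nabla\Psi(v)+E$. Then $V-D/w\le W\le V+3D/w+\ip{\bar R}E$.
\end{lemma}
\begin{proof}
Replacing $\Psi$ with $\Psi_E=\Psi+\ip E\cdot$ gives another monotone potential, with maximum $V_E$ say. By induction, the computed iterates lie between those of the exact runs for $\Psi$ and for $\Psi_E$. So Theorem \ref{thm:opt} gives $V-D/w\le W\le V_E+3D/w$. By Lemma \ref{lem:fixed} and \eqref{eq:Gval}, there is an $R$ such that, with $Q=\nabla\Psi(R)$,
$$V_E=H(Q+E)+\Psi(R)-\ip QR\le G(Q)+\ip{\bar R}E\le V+\ip{\bar R}E.\qedhere$$
\end{proof}

\section{Approximating the Bayes Error for an Arbitrary Design}\label{sec:final}

We now return to the model \eqref{eq:model} and combine the two previous sections.

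\subsection{Mutual information \& complexity bound}

A \textit{single-vertex evaluation} with accuracy $\kappa$ returns a symmetric matrix within $\kappa$, in operator norm, of $\nabla\psi_i(R_i)$ for a given $i$ and $R_i$. It involves only the prior of $X_i$.

\begin{theorem}\label{thm:MI}
Let the design satisfy \eqref{eq:design}, let $0<\epsilon\le1$ and put $w=\lceil11\lambda/\epsilon\rceil$. There is an algorithm that returns a number $\hat I$ with
$$\frac1n\big|\hat I-I(X;Y,U)\big|\le\epsilon+c_0\lambda\delta^{1/8}.$$
It uses $O(w^4r^3(n+|\ce|))$ arithmetic operations and $O(w^4n)$ single-vertex evaluations with accuracy $1/(2rw)$.
\end{theorem}
\begin{proof}
Adding $\Id/(2rw)$ to each single-vertex evaluation puts us in the setting of Lemma \ref{lem:inexact}, with $E=\one/(rw)$ and $\bar Q=\Sigma+E$. Enlarging $\bar Q$ does not change $V$, by Lemma \ref{lem:fixed}. We have $\tr\bar Q_i\le2$ and $\bar R\preceq3\lambda\one$, so $D\le6\lambda n$ and $\ip{\bar R}E\le3\lambda n/w$. Run Algorithm \ref{alg} without its recording step. Then $|W-V|\le21\lambda n/w\le2\epsilon n$. Return $\hat I=(H(\Sigma)-W)/2$, and apply \eqref{eq:MI} and Theorem \ref{thm:formula}. One evaluation of $\nabla H$ costs $O(r^3(n+|\ce|))$ operations, and each moving average is obtained from the previous one in $O(r^2n)$.
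\end{proof}

If each prior has at most $N$ atoms, a single-vertex evaluation can be made by simulating the channel and averaging the bounded matrices $m_im_i^T$. This gives a randomized algorithm that succeeds with high probability, using $(n+|\ce|)\cdot\mathrm{poly}(r,N,\lambda/\epsilon,\log n)$ real operations. It never samples the joint posterior.

\subsection{Mean squared error}

The MMSE can jump at a phase transition, so we must exclude a small set of parameter values. Write $\|\cdot\|_1$ for the trace norm, and let
$$\mathrm{MMSE}_i=\E\,\mathrm{Cov}(X_i\mid Y,U),\qquad \mathrm{MMSE}_\ce=\sum_{i<j}\E\,\mathrm{Var}(X_i^TB_{ij}X_j\mid Y,U).$$

\begin{theorem}\label{thm:mmse}
Let $\hat Q=\hat Q(t,h)$ be the point returned by Algorithm \ref{alg} for the replica potential, with exact evaluations. Suppose $\epsilon=8\lambda/w+c_0\lambda\delta^{1/8}\le1$.
\begin{enumerate}
\item[(a)] For each $t$, and all $h\in[0,1]$ outside a set of measure at most $2\epsilon^{1/4}$,
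$$\frac1n\sum_i\big\|\mathrm{MMSE}_i-(\Sigma_i-\hat Q_i)\big\|_1\le2\epsilon^{1/4}.$$
\item[(b)] For each $h$, including $h=0$, and all $t\in[0,1]$ outside a set of measure at most $2\epsilon^{1/4}$,
$$\frac1{\lambda n}\big|\mathrm{MMSE}_\ce-\big(H_0(\Sigma)-H_0(\hat Q)\big)\big|\le2\epsilon^{1/4}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:lower} gives an affine function below $F$, with slopes $H_0(\hat Q)$ in $t$ and $\hat Q$ in $R$. Its value at $(t,h\one)$ is $G(\hat Q)$. By Theorems \ref{thm:formula} and \ref{thm:opt} and $D\le2\lambda n$, this value is at least $F(t,h\one)-\epsilon n$. So for all $t'\ge0$ and $R\succeq0$,
\begin{equation}\label{eq:subgrad}
F(t',R)-F(t,h\one)\ge(t'-t)H_0(\hat Q)+\ip{\hat Q}{R-h\one}-\epsilon n.
\end{equation}
Put $\gamma=\sqrt\epsilon/2$.

For (a), let $Q(a)=\nabla_RF(t,a\one)$ and $\tau(a)=\ip\one{Q(a)}$. The sum to be bounded equals $\ip v{\hat Q-Q(h)}$ for some $-\one\preceq v\preceq\one$. Suppose $h\ge\gamma$ and let $\tilde Q=\nabla_RF(t,h\one+\gamma v)$. By \eqref{eq:subgrad} and convexity, $\ip v{\hat Q}\le\ip v{\tilde Q}+\epsilon n/\gamma$. Both $\tilde Q$ and $Q(h)$ lie between $Q(h-\gamma)$ and $Q(h+\gamma)$. Splitting $v$ into its positive and negative parts gives $\ip v{\tilde Q-Q(h)}\le\tau(h+\gamma)-\tau(h-\gamma)$. So the left side of (a) is at most
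\begin{equation}\label{eq:err}
\frac\epsilon\gamma+\frac{\tau(h+\gamma)-\tau(h-\gamma)}n
\end{equation}
for $h\ge\gamma$, and it is at most $2$ for $h<\gamma$. As $\tau$ is non-decreasing with values in $[0,n]$, this bound has integral at most $\epsilon/\gamma+4\gamma=4\sqrt\epsilon$ over $[0,1]$. Markov's inequality gives (a).

For (b), \eqref{eq:first} shows that $\mathrm{MMSE}_\ce=H_0(\Sigma)-\partial_tF(t,h\one)$. Now let $\tau(a)=\partial_tF(a,h\one)/\lambda$, which again is non-decreasing with values in $[0,n]$. For $t\ge\gamma$, take $t'=t\pm\gamma$ and $R=h\one$ in \eqref{eq:subgrad}. Convexity gives
$$\lambda\tau(t-\gamma)-\epsilon n/\gamma\le H_0(\hat Q)\le\lambda\tau(t+\gamma)+\epsilon n/\gamma.$$
So the left side of (b) obeys \eqref{eq:err} with $t$ in place of $h$. It is at most $2$ for $t<\gamma$, and we conclude as before.
\end{proof}

\subsection{Universality}

Call a partition of the vertices \textit{equitable} if vertices in the same class have the same prior and, for any two classes $J$ and $J'$, the linear map $M\mapsto\sum_{j\in J'}B_{ij}MB_{ij}^T$ is the same for all $i\in J$.

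\begin{corollary}\label{cor:univ}
For any equitable partition, $V$ is the supremum of $G$ over tuples that are constant on classes. Hence, up to an error of $c_0\lambda\delta^{1/8}$, the mutual information per vertex at given $t,h$ depends only on the class proportions, the priors and these linear maps.
\end{corollary}
\begin{proof}
The tuple $\Sigma$ is constant on classes, and $\nabla H$, $\nabla\Psi$ and averaging preserve this property. So $\hat Q$ is constant on classes. Let $w\to\infty$ in Theorem \ref{thm:opt}, then apply Theorem \ref{thm:formula} and \eqref{eq:MI}.
\end{proof}

For example, take any $d$-regular graph with a common prior, $t=1$, $h=0$ and $B_{ij}=\sqrt{\mu/d}\,\Id$ on the edges. Then $V/n=\max_M\{\frac\mu2\|M\|_F^2-\psi_1^*(M)\}$, which depends on neither the graph nor $d$. So for fixed $\mu$ and $r$, as $d\to\infty$, hypercubes, high-dimensional tori and expanders all have the same limiting mutual information per vertex as the complete graph.

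\section{Conclusion \& Extensions}

We have shown that the replica formula for low-rank estimation holds on every design made of many weak observations, and that its global optimum can be approximated in nearly linear time at any rank. The computation is also local. Each sweep passes information across one edge, so $W$ is a sum of terms that depend only on neighborhoods of radius $O(w^2)$.

The error in Theorem \ref{thm:formula} does not vanish at bounded degree, and we make no claim of exactness there. We have not optimized the exponents $1/8$ and $4$, though some power of $1/\epsilon$ is necessary in Theorem \ref{thm:opt}. To see this, take $H(q)=\Psi^*(q)=q^2/2$ on $[0,1]$. Adding to $H$ a smooth bump of width $\omega$ and height a small multiple of $\omega^2$ keeps the potential monotone, and locating the bump takes $\Omega(1/\omega)$ evaluations. So $\Omega(\epsilon^{-1/2})$ evaluations are needed. Note also that we compute the error of the optimal estimator, not the estimator itself, which may be intractable.

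Theorem \ref{thm:opt} applies as it stands to the potentials for finite-rank tensors in \cite{CMX22}, since $H(Q)=\ip M{Q^{\otimes p}}$ has an order-preserving gradient on the positive semidefinite cone whenever $M\succeq0$. It would be interesting to extend Theorem \ref{thm:formula} accordingly to arbitrary hypergraphs, and to non-Gaussian observations.

\end{document}
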